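# Making the Yule–Walker estimator Gaussian: total variation bounds for AR(p) models of growing order with non-i.i.d. innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on autoregressive coefficients treats the estimator as a Gaussian vector with known covariance matrix. This paper constructs a randomized version of the Yule–Walker estimator, together with a covariance matrix, for which that description is almost exactly true in total variation. The series is weakly stationary, has $m>4$ moments, and has physical dependence measures with tail sums of order $k^{-\alpha}$. Its autocovariance matrix is well conditioned and its autoregressive coefficients are bounded in $\ell^1$. It may be nonlinear, discrete and not strictly stationary.

For fixed order, the total variation error is $n^{-\min(\alpha,\,m/4-1)}$ up to logarithms, and no root-$n$ estimator achieves a larger exponent over this class. If the moment and dependence conditions hold for every $m$ and $\alpha$ and the spectral density is positive, the error is smaller than every power of $n$, jointly for all $p\le n^{1/8}$ coefficients. In both cases no precision is lost to first order. Simultaneous intervals, tests and post-selection procedures designed for a Gaussian vector therefore carry over with the same accuracy. The tuning is chosen for the asymptotic theory, and no claim is made about moderate samples.

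## 1 Introduction

Consider the autoregressive model

$$X_t=\sum_{j=1}^p a_jX_{t-j}+\epsilon_t. \tag{1}$$

For a general weakly stationary series, $a=(a_1,\dots,a_p)^T$ defines the best linear predictor from $p$ lags. The errors are at best white noise, and need not be independent or identically distributed. Most inference on $a$ rests on the working statement

$$\text{the estimator has law } N(a,\Omega/n),\text{ and }\Omega\text{ is known.} \tag{2}$$

This statement is used in at least three ways.

1. It gives simultaneous confidence intervals and tests.
2. It gives inference after lags have been selected. This requires conditional laws given events that may have small probability.
3. It lets a statistician report an estimate and a covariance matrix, and leave the choice of analysis to someone else.

Zhang and Politis [1] studied (1) with dependent and non-stationary white noise innovations. For fixed $p$ they approximated the law of the largest error of the Yule–Walker estimator by that of a Gaussian maximum, and estimated this law by a second order wild bootstrap. Zhang, Paparoditis and Politis [2] extended the theory to general weakly stationary series. These theorems give an error $o(1)$ for the distribution function of a maximum, which justifies the first use to first order.

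**Example 1.** Following [2], let $\epsilon_{2t}=e_{2t}$ and $\epsilon_{2t+1}=e_{2t+1}e_{2t}$, where the $e_t$ are i.i.d. standard normal. This white noise is not strictly stationary. When it drives an AR(1) model, the variance of the Yule–Walker estimator is not determined by the autocovariances. If the $e_t$ are random signs and $X_t=\epsilon_t$, the estimator is discrete, so its total variation distance from every nondegenerate Gaussian law is 1. Adding a little noise would remove discreteness, but it would not correct bias or skewness, or reveal $\Omega$.

This paper asks:

*Is there an estimator, as precise as the Yule–Walker estimator, for which (2) holds up to a negligible error?*

Under the assumptions of section 2, the answer is yes. We construct a randomized pair $(\tilde a,\tilde\Omega)$ whose joint law is close in total variation to that of a pair in which $\tilde a\sim N(a,\tilde\Omega/n)$ given $\tilde\Omega$. With $h=\lceil\log n\rceil$ and $p\le n^{1/8}$, the distance is at most a constant times

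$$\Delta_n=p^6h^{27}\left(\frac{p^5h^{26}}{n}\right)^{\kappa},\qquad \kappa=\min\left(\alpha,\frac m4-1\right). \tag{3}$$

The construction does not use $m$ or $\alpha$. If $\Delta_n\to0$, each linear combination of $\tilde a$ with a unit coefficient vector is first-order equivalent to its Yule–Walker counterpart. For fixed $p$ the exponent $\kappa$ is optimal among root-$n$ estimators, even over strictly stationary series. Under the assumptions of [1], $\kappa\ge1$.

Earlier refinements for dependent data concern the distribution function of a chosen statistic, and have a fixed polynomial order. The block bootstrap is second-order correct for stationary mixing series under a Cramér-type condition [3]. Fixed-$b$ tests have error near $1/n$ in the stationary Gaussian location model [4], but lose pivotality under non-stationarity [5]. Recent Berry–Esseen bounds for Studentized sums give $n^{-1/2}$ [6]. Simultaneous Yule–Walker bands of growing order are known to first order [7].

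For independent data, Hall and Jing [8] studied uniform coverage errors under moment conditions. Betting methods give finite-sample valid and asymptotically efficient intervals for a bounded mean [9], and a recent randomized version has exact coverage [10]. These are results about intervals. They do not produce a Gaussian estimator that can be reused for other inferences. To our knowledge, theorem 1 below is new even for independent data.

The construction borrows several ideas. We estimate the Gaussian *density* centered at the unknown parameter without bias, using the Poisson estimator of an exponential [11] and a product familiar from McLeish [12]. The estimate is a signed density, and we sample from its positive part. Lou, Bresler and Pananjady [13] used signed kernels in this way to pass between specified parametric models, and the requirement of nonnegativity is related to [14]. The new point is that the negative part is negligible for *unknown* distributions, even when the target variance exceeds the sampling variance by only $o(1)$. Bias removal with independent blocks is in the spirit of [15].

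Section 2 gives the assumptions, and section 3 gives two consequences of them. Section 4 treats independent vectors. Section 5 treats autoregressive coefficients, and section 6 gives the lower bound. Section 7 concludes. Proofs are in the appendix.

## 2 Preliminary

Let $e_t$, $t\in\mathbb Z$, be independent, and let $X_t=g_t(\dots,e_{t-1},e_t)$. Write $X_t^{[s]}$ for $X_t$ with $e_s$ replaced by an independent copy. Following Wu [16], define

$$\delta(k)=\sup_t\|X_t-X_t^{[t-k]}\|_m,$$

where $\|\cdot\|_m$ is the $L^m$ norm. Thus $\delta(k)=0$ for $k<0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi_S$ for the $N(0,S)$ density.

For $c=(c_0,\dots,c_p)^T$, put $\Gamma(c)=(c_{|i-j|})_{i,j=1}^p$ and $\gamma(c)=(c_1,\dots,c_p)^T$. Fix $m>4$, $\alpha>0$ and $M\ge1$.

**Assumptions**

1. $EX_t=0$ and $EX_tX_{t-j}=\gamma_j$ for all $t$ and $j\ge0$.
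2. $\sup_t\|X_t\|_m\le M$, and $\sum_{j\ge k}\delta(j)\le M(1+k)^{-\alpha}$ for all $k\ge0$.
3. With $\bar\gamma=(\gamma_0,\dots,\gamma_p)^T$, the smallest eigenvalue of $\Gamma=\Gamma(\bar\gamma)$ is at least $1/M$, and $a=\Gamma^{-1}\gamma(\bar\gamma)$ satisfies $|a|_1\le M$.

Set $q=m/2$. Unless stated otherwise, constants $C,c>0$ and the meaning of "large $n$" depend only on $(m,\alpha,M)$.

**Remark 1.** Model (1) need not be correct. The processes of [1] satisfy the assumptions with $m\ge8$ and $\alpha>1$, by lemma 3 there.

Assumption 2 makes the autocovariances summable. If the spectral density is also positive, the AR($\infty$) coefficients $a_j^\infty$ are absolutely summable, and Baxter's inequality gives

$$\sum_{j\le p}|a_j-a_j^\infty|\le C'\sum_{j>p}|a_j^\infty|$$

for large $p$, with $C'$ depending on the process (see [17], section 2). Assumption 3 then holds for all $p$ with a single $M$.

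The Yule–Walker estimator is $\hat a=\Gamma(\hat c)^{-1}\gamma(\hat c)$, where $\hat c_j=n^{-1}\sum_{t=j+1}^nX_tX_{t-j}$. Its linearization and the associated covariance matrix are given by

$$\Lambda(c)=\Gamma^{-1}\{\gamma(c)-\Gamma(c)a\},\qquad \psi_t=\Lambda\big((X_tX_{t-j})_{j=0}^p\big),\qquad \Omega_n=\operatorname{Var}\Big(n^{-1/2}\sum_{t=p+1}^n\psi_t\Big).$$

The map $\Lambda$ is linear and $\Lambda(\bar\gamma)=0$. The matrices $\Omega_n$ need not converge.

For a random vector $T$ and a random positive definite matrix $S$, define

$$\mathcal D(T,S)=d_{TV}\big\{\mathcal L(T,S),\ \mathcal L(S^{1/2}Z,S)\big\},$$

where $Z$ is standard normal and independent of $S$. Statement (2) corresponds to $\mathcal D(\sqrt n(\tilde a-a),\tilde\Omega)=0$.

## 3 Some consequences of assumption 2

Put $Z_t(j)=X_tX_{t-j}-\gamma_j$ and $Z_{t,k}(j)=E\{Z_t(j)\mid e_{t-k},\dots,e_t\}$. The next two lemmas use standard arguments, for which see [1] and [18]. We prove them because the constants must not depend on $p$.

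**Lemma 1.** *Suppose assumptions 1 and 2. For finitely supported $w=(w_t)$ and $b\in\mathbb R^{p+1}$,*

$$\Big\|\sum_tw_tX_t\Big\|_m\le C|w|,\qquad \Big\|\sum_t\sum_{j=0}^pw_tb_jZ_t(j)\Big\|_q\le C|w||b|.$$

**Lemma 2.** *Suppose assumptions 1 and 2, and let $0\le j\le p$. For a finite set $I$ and $k\ge2p$,*

$$\Big\|\sum_{t\in I}\{Z_t(j)-Z_{t,k}(j)\}\Big\|_q\le C|I|^{1/2}k^{-\alpha}. \tag{4}$$

*For an interval $I$ of length $\ell\ge2p$ and $x\ge1$,*

$$P\Big(\Big|\sum_{t\in I}Z_t(j)\Big|>x\sqrt\ell\Big)\le C(p/\ell)^\kappa x^{-q}+Ce^{-cx^2}. \tag{5}$$

## 4 A Gaussian estimator of a common mean

Let $W_1,\dots,W_K\in\mathbb R^d$ be independent with a common mean $\mu$. Their distributions are unknown and may all differ.

**Algorithm 1.**

**Input:** $W_1,\dots,W_K$ and an integer $h\ge2$ such that $h^3$ divides $K$.

1. Put the vectors in uniformly random order and relabel them. Set $K_0=K/h^3$ and $\lambda=K-2K_0$.
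2. From the first $K_0$ vectors, called the pilot, compute
$$\mu_0=\frac1{K_0}\sum_{k\le K_0}W_k,\qquad S=\frac1{K_0}\sum_{k\le K_0}(W_k-\mu_0)(W_k-\mu_0)^T+\frac1hI.$$
3. Set $y_k=(W_{K_0+k}-\mu_0)/\sqrt\lambda$ for $k\le K-K_0$. Draw $N\sim\operatorname{Poisson}(\lambda)$.
4. If $N\le K-K_0$, form
$$f=\prod_{k=1}^N(1-y_k^T\nabla)\,\varphi_S \tag{6}$$
and draw $U$ from the density $f^+/\int f^+$. Otherwise draw $U\sim N(0,S)$.

**Output:** $\tilde\mu=\mu_0+U/\sqrt\lambda$ and $S$.

The function $f$ is a polynomial times $\varphi_S$. It has integral 1, so step 4 is well defined.

**Theorem 1.** *There are absolute constants $h_0,C$ with the following property. Let $h\ge h_0$ and $K\ge d^4h^{24}$. Suppose $|W_k-\mu|\le h^2\sqrt d$ almost surely, and that $\bar\Sigma=K^{-1}\sum_k\operatorname{Var}W_k$ satisfies $\|\bar\Sigma\|\le h$. Then*

*(i) $\mathcal D(\sqrt\lambda(\tilde\mu-\mu),S)\le e^{-h^2}$;*

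*(ii) $P(\|S-\bar\Sigma\|>2/h)\le e^{-h^2}$;*

*(iii) for every unit vector $u$,*

$$P\Big(\Big|u^T\Big\{\sqrt\lambda(\tilde\mu-\mu)-K^{-1/2}\sum_{k=1}^K(W_k-\mu)\Big\}\Big|>h^{-1/4}\Big)\le Ch^{-1/2}.$$

For bounded vectors of fixed dimension, one may take $h$ of order $K^{1/24}$, discarding fewer than $h^3$ vectors. The error in (i) is then $\exp(-cK^{1/12})$.

**Remark 2.** The Fourier transform of (6) is $e^{-\xi^TS\xi/2}\prod_k(1+i\xi^Ty_k)$. Given the pilot, and ignoring the restriction on $N$, the product has expectation $e^{i\xi^T\nu}$, where $\nu=\sqrt\lambda(\mu-\mu_0)$. This identity uses only the common mean. It is why no cumulants need to be estimated.

For a typical sample, the product is close to $\exp(i\xi^Ts+\xi^TV\xi/2)$, where $s=\sum y_k$ and $V=\sum y_ky_k^T$. So $f$ is close to the narrow density $\varphi_{S-V}(\cdot-s)$. The proof shows that the approximation holds in *relative* error far into the tails, which makes the negative part of $f$ exponentially small.

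## 5 Autoregressive coefficients, confidence intervals and tests

Theorem 1 needs independent and unbiased inputs. We obtain approximately independent inputs from separated blocks, and remove their bias by an iteration that uses a fresh block at each step. Weak stationarity is what makes every block estimate the same autocovariances.

For $c_1,\dots,c_h\in\mathbb R^{p+1}$, let $H$ be the pseudo-inverse of $\Gamma(c_1)$, and define

$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+H\{\gamma(c_i)-\Gamma(c_i)\theta_{i-1}\},\qquad F(c_1,\dots,c_h)=\theta_h. \tag{7}$$

**Algorithm 2.**

**Input:** $X_1,\dots,X_n$ and the order $p$.

1. Set $h=\lceil\log n\rceil$, $K=p^4h^{24}$, $Q=\lfloor n/(Kh)\rfloor$, $g=\lfloor Q/h\rfloor$ and $\ell=Q-g$. The algorithm requires $g\ge2p$, which holds for large $n$ when $p\le n^{1/8}$.
2. For $i=1,\dots,Kh$, let $I_i=\{(i-1)Q+g+1,\dots,iQ\}$, and compute
$$c_i=\ell^{-1}\sum_{t\in I_i}(X_tX_{t-j})_{j=0}^p.$$
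3. Divide the blocks into $K$ consecutive groups of size $h$. Let $\bar a_k$ be the average of $F$ over the $h$ cyclic orderings of group $k$.
4. Set $W_k=\sqrt{h\ell}\,\bar a_k+\varepsilon_k/h$, where the $\varepsilon_k$ are independent and uniform on $[-1,1]^p$. Run algorithm 1.

**Output:** $\tilde a=\tilde\mu/\sqrt{h\ell}$ and $\tilde\Omega=nS/(\lambda h\ell)$.

**Theorem 2.** *Suppose assumptions 1 to 3 and $p\le n^{1/8}$. Let $\Delta_n$ be as in (3). For large $n$,*

*(i) $\mathcal D(\sqrt n(\tilde a-a),\tilde\Omega)\le C\Delta_n$;*

*(ii) $\|\Omega_n\|\le C$ and $P(\|\tilde\Omega-\Omega_n\|>Ch^{-1/2})\le C\Delta_n$.*

*(iii) If $\Delta_n\to0$, then $\sqrt n\,u_n^T(\tilde a-\hat a)\to_p0$ for every sequence of unit vectors $u_n$. The process may change with $n$, provided $m,\alpha,M$ stay fixed.*

Part (i) requires no lower bound on the eigenvalues of $\Omega_n$.

**Corollary 1.** *Let a fixed process satisfy assumption 1, have a positive spectral density, and satisfy assumption 2 for every $m$ and $\alpha$, with $M$ depending on them. Then, for every $A>0$,*

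$$\max_{p\le n^{1/8}}\mathcal D(\sqrt n(\tilde a-a),\tilde\Omega)=O(n^{-A}).$$

This covers every causal AR model driven by either white noise of example 1.

**Remark 3.** Since $\tilde\Omega\succeq I/h$, replacing $a$ by another target $a'$ increases the distance by at most $\sqrt{nh}\,|a-a'|$. Suppose, in corollary 1, that the AR($\infty$) coefficients decay geometrically and $p=\lceil\log^2n\rceil$. By remark 1, the error is then also $O(n^{-A})$ for the target $(a_1^\infty,\dots,a_p^\infty)$. So the deliberately wrong finite-order model, discussed in remark 2 of [1], gives equally accurate inference on the true coefficients.

Total variation controls every event determined by $(\tilde a,\tilde\Omega)$. The next corollary records three uses.

**Corollary 2.** *Suppose the conditions of theorem 2, and let $0<\eta<1$.*

*(a) Simultaneous intervals. For a nonzero matrix $B$ with any number of rows, let $z(\Omega)$ be the $1-\eta$ quantile of $|B\Omega^{1/2}Z|_\infty$. Then*

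$$\big|P\{\sqrt n\,|B(\tilde a-a)|_\infty\le z(\tilde\Omega)\}-(1-\eta)\big|\le C\Delta_n.$$

*If $\Delta_n\to0$ and the eigenvalues of $\Omega_n$ stay away from 0, then $z(\tilde\Omega)/z(\Omega_n)\to_p1$.*

*(b) Inference after selection. Consider a measurable selection event and confidence rule that have conditional coverage $1-\eta$ for one observation from $N(a,\Omega/n)$, for every known $\Omega$. Apply them to $(\tilde a,\tilde\Omega)$, and let $\mathcal E$ be the resulting selection event. The conditional coverage error is at most $C\Delta_n/P(\mathcal E)$.*

*(c) Reduction to a Gaussian shift. If a matrix $\Omega^*\succeq\Omega_n$ is known, there is a randomized statistic within total variation distance $C\Delta_n$ of $N\big(a,(\Omega^*+h^{-1/4}I)/n\big)$.*

Part (a) also gives a test of $Ba=b$, the hypothesis considered in [1]. Part (b) applies, for example, to the polyhedral method of [19]. Under corollary 1, it remains accurate to every polynomial order for selection events of polynomially small probability. Part (c) is a bound on Le Cam's deficiency.

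## 6 Optimality of the exponent

The lower bound applies to all root-$n$ estimators, whether or not they are efficient.

**Theorem 3.** *Fix $p\ge1$, $m>4$, $\alpha>0$, $R>0$ and $M\ge M_0(p,m,\alpha)$. Let $\mathcal S$ be the class of strictly stationary processes satisfying assumptions 1 to 3. There is $c>0$, depending on these fixed quantities, such that the following holds for all large $n$. Any possibly randomized pair $(a^*,\Omega^*)$, with $\Omega^*$ positive definite and $\inf_{\mathcal S}P(\Omega^*_{11}\le R)\ge1/2$, satisfies*

$$\sup_{\mathcal S}\mathcal D(\sqrt n(a^*-a),\Omega^*)\ge c\,n^{-\kappa}.$$

By theorem 2(ii), algorithm 2 meets the side condition for a suitable $R$. Hence, for fixed $p$, it is minimax up to logarithms for all $(m,\alpha)$ at once. Dropping strict stationarity does not change the exponent.

The proof uses two familiar obstacles: rare large observations, as in [8], and low-frequency contamination, as in [20]. We place both inside a white noise process.

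## 7 Conclusion

Under moment and dependence conditions, a weakly stationary series can be reduced to one nearly Gaussian observation of its autoregressive coefficients. The covariance matrix is observed, and no precision is lost to first order. For fixed order we have identified the optimal total variation exponent.

The result has limits. The estimator is randomized, although theorem 2(iii) shows that the randomization has no first-order effect. The powers of $\log n$ in algorithm 2 are far too large for ordinary samples. We do not address the cost of sampling from (6), and we report no simulations. We do not claim that the range $p\le n^{1/8}$ is sharp.

## References

[1] Y. Zhang and D. N. Politis. Statistical inference on AR(p) models with non-i.i.d. innovations. arXiv:2110.14067, version of October 2021.

[2] Y. Zhang, E. Paparoditis and D. N. Politis. Simultaneous statistical inference for second order parameters of time series under weak conditions. arXiv:2110.14067, revised version.

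[3] F. Götze and H. R. Künsch. Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* 24, 1996.

[4] M. Jansson. The error in rejection probability of simple autocorrelation robust tests. *Econometrica* 72, 2004.

[5] A. Casini. The fixed-b limiting distribution and the ERP of HAR tests under nonstationarity. arXiv:2111.14590.

[6] Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

[7] M. Jirak. Simultaneous confidence bands for Yule–Walker estimators and order selection. *Ann. Statist.* 40, 2012.

[8] P. Hall and B.-Y. Jing. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 1995.

[9] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[10] Leave-one-out testing by betting. arXiv:2612.40567.

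[11] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 2006.

[12] D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 1974.

[13] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[14] P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Ann. Statist.* 43, 2015.

[15] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

[16] W. B. Wu. Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[17] J.-P. Kreiss, E. Paparoditis and D. N. Politis. On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.* 39, 2011.

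[18] W. B. Wu and Y. N. Wu. Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Statist.* 10, 2016.

[19] J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 2016.

[20] U. K. Müller. A theory of robust long-run variance estimation. *J. Econometrics* 141, 2007.

[21] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7, 1979.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## A Preliminary

We use three standard inequalities.

- For martingale differences and $r\ge2$, Burkholder's inequality gives $\|\sum D_s\|_r^2\le C_r\sum\|D_s\|_r^2$.
- For independent centered variables and $q>2$, the Fuk–Nagaev inequality [21] gives
$$P\Big(\Big|\sum D_s\Big|>y\Big)\le C_qy^{-q}\sum E|D_s|^q+2\exp\Big(-c_qy^2\Big/\sum ED_s^2\Big).$$
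- An average of $k$ variables taking values in an interval of length $b$ deviates from its mean by more than $t$ with probability at most $2e^{-2kt^2/b^2}$. This holds for independent variables and for sampling without replacement [22].

The next lemma is the analytic core of the paper. Here and in appendix C, constants are absolute and $h$ is sufficiently large.

**Lemma 3.** *Let $y_1,\dots,y_r\in\mathbb R^d$, $s=\sum y_k$, $V=\sum y_ky_k^T$ and $f=\prod_k(1-y_k^T\nabla)\varphi_S$. Suppose $\|S\|\le2h$ and $A=S-V\succeq I/(4h)$.*

*(a) $\int|f|\le(4h)^d$.*

*(b) If also $\max_k|y_k|\le\beta=3d^{-3/2}h^{-10}$, then $\hat f=f^+/\int f^+$ satisfies*

$$\int|\hat f-f|\le2e^{-3dh^2},\qquad d_{TV}\{\hat f,N(s,A)\}\le1/h.$$

*Proof.* By Fourier inversion and a shift of contour, for every $\omega\in\mathbb R^d$,

$$f(x)=(2\pi)^{-d}\int e^{-i\zeta^Tx-\zeta^TS\zeta/2}\prod_k(1+z_k)\,d\xi,\qquad \zeta=\xi+i\omega,\quad z_k=i\zeta^Ty_k. \tag{8}$$

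Put $w=x-s$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, the integrand has modulus at most

$$\exp\{\omega^Tw+\omega^T(S+V)\omega/2-\xi^TA\xi/2\}.$$

Choose $\omega=-(S+V)^{-1}w$, and use $S+V\preceq4hI$. This gives

$$|f(x)|\le(4h)^d\varphi_{4hI}(w), \tag{9}$$

which proves (a). Since $P(|Z|^2>t)\le2^{d/2}e^{-t/4}$, it also gives

$$\int_{|w|>8\sqrt d\,h^{3/2}}|f|\le(4h)^d2^{d/2}e^{-4dh^2}\le e^{-3dh^2}. \tag{10}$$

Now let $|w|\le8\sqrt d\,h^{3/2}$, and choose $\omega=-A^{-1}w$. Then $|\omega|\le32\sqrt d\,h^{5/2}$. Define $G(z)=(1+z)e^{-z+z^2/2}$. Because $\sum z_k=i\zeta^Ts$ and $\sum z_k^2=-\zeta^TV\zeta$, formula (8) becomes

$$f(x)=\varphi_A(w)\,E\prod_kG(z_k),\qquad \xi\sim N(0,A^{-1}). \tag{11}$$

For $z=u+iv$ with $|u|\le1/2$,

$$\log|G(z)|\le\log(1+u)-u+\frac{u^2}2+\frac{v^2}2\{(1+u)^{-2}-1\}\le3|u||z|^2.$$

Moreover $|G(z)-1|\le16|z|^3e^{3|u||z|^2}$. This follows from the power series of $\log G$ when $|z|\le1/2$, and from the preceding bound otherwise.

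We have $|\operatorname{Re}z_k|\le\beta|\omega|\le1/2$, $|z_k|\le\beta|\zeta|$ and $\sum|z_k|^2\le2h|\zeta|^2$. Telescoping the product therefore gives

$$\Big|\prod_kG(z_k)-1\Big|\le32\beta h|\zeta|^3e^{\tau|\zeta|^2},\qquad \tau=6h\beta|\omega|\le Cd^{-1}h^{-13/2}.$$

Here $\tau|\omega|^2\le1$. Since $A^{-1}\preceq4hI$, we also have $Ee^{2\tau|\xi|^2}\le(1-16\tau h)^{-d/2}\le2$ and $(E|\zeta|^6)^{1/2}\le Cd^{3/2}h^{15/2}$. By Cauchy–Schwarz and (11),

$$|f(x)/\varphi_A(w)-1|\le Ch^{-3/2}\le1/h.$$

Thus $f>0$ on this ball, and (10) gives $\int f^-\le e^{-3dh^2}$. Since $\int f=1$, we obtain $\int|\hat f-f|\le2\int f^-$.

The density $\varphi_A$ also has mass at most $e^{-3dh^2}$ outside the ball. Hence $\int|\hat f-\varphi_A(\cdot-s)|\le1/h+4e^{-3dh^2}$, which proves (b). ∎

## B Proofs of lemmas in section 3

*Proof of lemma 1.* Let $Y\in L^r$ be a centered function of $(e_t)$, with $r\ge2$. Decompose $Y$ into martingale differences along the filtration of $(e_t)$. The difference at time $s$ has norm at most $\|Y-Y^{[s]}\|_r$, so

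$$\|Y\|_r^2\le C\sum_s\|Y-Y^{[s]}\|_r^2. \tag{12}$$

For the linear sum, $\|Y-Y^{[s]}\|_m\le\sum_t|w_t|\delta(t-s)$. Young's inequality proves the first claim.

For the quadratic sum,

$$Y-Y^{[s]}=\sum_t(X_t-X_t^{[s]})\Big\{w_t\sum_jb_jX_{t-j}+\sum_jw_{t+j}b_jX_{t+j}^{[s]}\Big\}.$$

By the first claim, the expression in braces has $L^m$ norm at most $Cv_t$, where $v_t=|w_t||b|+(\sum_jw_{t+j}^2b_j^2)^{1/2}$. Hölder's inequality gives $\|Y-Y^{[s]}\|_q\le C\sum_tv_t\delta(t-s)$. Since $|v|\le2|w||b|$, (12) and Young's inequality finish the proof. ∎

*Proof of lemma 2.* Suppress $j$. We have $Z_t-Z_{t,k}=\sum_{i>k}(Z_{t,i}-Z_{t,i-1})$. For fixed $i$, the summands are reverse martingale differences in $t$, with $L^q$ norm at most $M\{\delta(i)+\delta(i-j)\}$. Apply Burkholder's inequality and sum over $i>k\ge2p$. This proves (4).

For (5), put $k_i=2^{i+1}p$, and let $J$ be the largest index with $k_J\le\ell$. Write

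$$Z_t=\sum_{i=0}^JD_{t,i}+(Z_t-Z_{t,k_J}),\qquad D_{t,0}=Z_{t,k_0},\quad D_{t,i}=Z_{t,k_i}-Z_{t,k_{i-1}}\ (i\ge1).$$

At level $i$, cut $I$ into at most $2\ell/k_i$ consecutive pieces of length $k_i$, the last possibly shorter. By (4) and lemma 1, the sum of $D_{t,i}$ over one piece has $L^q$ norm at most $Ck_i^{1/2}2^{-i\alpha}$. The odd-numbered sums are independent, and so are the even-numbered sums.

Let $x_i=cx2^{-i\alpha/4}$, with $c$ small enough that $\sum x_i\le x/2$. The Fuk–Nagaev inequality gives

$$P\Big(\Big|\sum_{t\in I}D_{t,i}\Big|>x_i\sqrt\ell\Big)\le Cx^{-q}(k_i/\ell)^{q/2-1}2^{-3i\alpha q/4}+4\exp(-cx^22^{3i\alpha/2}).$$

Now $(k_i/\ell)^{q/2-1}\le C2^{i\kappa}(p/\ell)^\kappa$, and $\kappa\le\alpha<3\alpha q/4$. Summing over $i$ gives the bound in (5). By (4) and Markov's inequality, the remaining sum exceeds $x\sqrt\ell/2$ in absolute value with probability at most $Cx^{-q}\ell^{-\alpha q}\le Cx^{-q}(p/\ell)^\kappa$. ∎

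## C Proof of theorem 1

**Step 1: concentration.** Consider three sets of vectors: the pilot, its complement, and the first $K-3K_0$ members of that complement. Each is a uniformly random subset of size at least $K_0$. Let $\mathcal G$ be the event that $|\mu_0-\mu|\le h^{-4}$ and that, for each of these sets $J$,

$$\Big\||J|^{-1}\sum_{k\in J}(W_k-\mu)(W_k-\mu)^T-\bar\Sigma\Big\|\le h^{-3}. \tag{13}$$

Take a $1/4$-net of the unit sphere with at most $9^d$ points. For $u$ in the net, $\{u^T(W_k-\mu)\}^2\in[0,dh^4]$. Apply Hoeffding's inequality with deviation $h^{-3}/4$, first to the full average and then to sampling without replacement. Thus (13) fails with probability at most $4\cdot9^d\exp(-d^2h^7/8)$ for each set. The same net bounds $P(|\mu_0-\mu|>h^{-4})$ by $2\cdot9^d\exp(-d^3h^9/8)$. Consequently

$$P(\mathcal G^c)\le e^{-dh^6}. \tag{14}$$

Let $\mathcal G_0\supset\mathcal G$ impose only the two conditions on the pilot. On $\mathcal G_0$,

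$$\|S-\bar\Sigma-I/h\|\le2h^{-3},\qquad \|S\|\le2h.$$

This proves (ii).

Put $V_r=\sum_{k\le r}y_ky_k^T$. For vectors $x,y$,

$$(1-h^{-4})xx^T-h^4yy^T\preceq(x+y)(x+y)^T\preceq(1+h^{-4})xx^T+(1+h^4)yy^T.$$

Use this with $x=W_k-\mu$ and $y=\mu-\mu_0$. On $\mathcal G$, (13) and $\|\bar\Sigma\|\le h$ give

$$V_{K-K_0}\preceq\bar\Sigma+Ch^{-2}I,\qquad V_{K-3K_0}\succeq\bar\Sigma-Ch^{-2}I.$$

Therefore, on $\mathcal G$,

$$S-V_r\succeq\frac I{2h}\quad(r\le K-K_0),\qquad S-V_r\preceq\frac{2I}h\quad(K-3K_0\le r\le K-K_0). \tag{15}$$

Also, $|y_k|\le2h^2\sqrt{d/\lambda}\le\beta$ always.

**Step 2: removing the negative part.** Condition on the permutation and the pilot, assuming $\mathcal G_0$. Write $E_0,P_0$ for the conditional expectation and probability. The $y_k$ are independent, with common mean $\bar y=(\mu-\mu_0)/\sqrt\lambda$. For $r\le K-K_0$, put

$$f_r=\prod_{k\le r}(1-y_k^T\nabla)\varphi_S.$$

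Then $E_0f_r=\bar f_r$, where $\bar f_r=(1-\bar y^T\nabla)^r\varphi_S$ is defined for all $r\ge0$.

Lemma 3 does not bound $f_r$ when $V_r$ is too large, so we use a stopping argument. Let $\sigma$ be the first $k\le K-K_0$ for which $S-V_k\not\succeq I/(2h)$, with $\sigma=\infty$ if there is none. On $\{\sigma=k\}$, where $k\le r$,

$$E_0(f_r\mid y_1,\dots,y_k)=(1-\bar y^T\nabla)^{r-k}f_k.$$

This function has the form in lemma 3, and

$$S-V_k-(r-k)\bar y\bar y^T\succeq\Big(\frac1{2h}-\beta^2-2h^{-8}\Big)I\succeq\frac I{4h}.$$

By lemma 3(a), $\int|E_0(f_r1_{\sigma\le r})|\le(4h)^dP_0(\sigma<\infty)$. On $\{\sigma>r\}$, lemma 3(b) applies to $f_r$. Hence the conditional density $E_0\hat f_r$ of $U$ given $N=r$ satisfies

$$\int|E_0\hat f_r-\bar f_r|\le2e^{-3dh^2}+\{1+(4h)^d\}P_0(\sigma<\infty). \tag{16}$$

**Step 3: the Poisson average.** Put $b^2=\bar y^TS^{-1}\bar y\le h^{-7}/\lambda$. The norms of the Hermite polynomials give $\int|(\bar y^T\nabla)^j\varphi_S|\le b^j\sqrt{j!}$. For $t\ge1$, we have $E\{t^N\binom Nj\}=e^{\lambda(t-1)}(\lambda t)^j/j!$. Thus

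$$\sum_rP(N=r)\,t^r\int|\bar f_r|\le e^{\lambda(t-1)}\sum_j\frac{(\lambda tb)^j}{\sqrt{j!}}\le\sqrt2\,e^{\lambda(t-1)+\lambda^2t^2b^2}. \tag{17}$$

The last inequality is Cauchy–Schwarz with weights $2^{-j}$.

In particular, $\sum_rP(N=r)\bar f_r$ converges in $L^1$. Its Fourier transform is $\exp(i\lambda\xi^T\bar y-\xi^TS\xi/2)$, so

$$\sum_rP(N=r)\bar f_r=\varphi_S(\cdot-\lambda\bar y). \tag{18}$$

Take $t=1+K_0/\lambda$ in (17), and recall that $K-K_0=\lambda+K_0$. Since $(1+x)\log(1+x)-x\ge x^2/3$ on $[0,1]$,

$$\sum_{r>K-K_0}P(N=r)\int|\bar f_r|\le\sqrt2\exp\Big(-\frac{K}{3h^6}+\frac{4K}{h^7}\Big)\le\sqrt2\,e^{-K/(4h^6)}. \tag{19}$$

As $\int|\bar f_r|\ge1$, this also bounds $P(N>K-K_0)$.

Combine (16), (18) and (19), and average over the conditioning variables. By (15), $\mathcal G_0\cap\{\sigma<\infty\}\subset\mathcal G^c$. The expected conditional total variation distance between $U-\lambda\bar y$ and $N(0,S)$ is therefore at most

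$$2e^{-3dh^2}+\{2+(4h)^d\}e^{-dh^6}+2\sqrt2\,e^{-K/(4h^6)}\le e^{-h^2}.$$

Since $U-\lambda\bar y=\sqrt\lambda(\tilde\mu-\mu)$ and $S$ is a function of the pilot, (i) follows.

**Step 4: equivalence with the sample mean.** The event $|N-\lambda|\le K_0$ has probability at least $1-h^6/K$. On this event, with $s=\sum_{k\le N}y_k$,

$$\sqrt\lambda(\tilde\mu-\mu)=(U-s)+(N-\lambda)\bar y+\lambda^{-1/2}\sum_{k\le N}(W_{K_0+k}-\mu).$$

On $\mathcal G$, (15) and lemma 3(b) show that $U-s$ is conditionally within distance $1/h$ of a centered normal law with covariance at most $2I/h$. On $\mathcal G_0$, the second term has conditional second moment at most $h^{-8}$.

Given $N=r$, the projection on $u$ of the last term differs from $K^{-1/2}\sum_ku^T(W_k-\mu)$ by a variable with second moment

$$u^T\bar\Sigma u\Big\{r(\lambda^{-1/2}-K^{-1/2})^2+\frac{K-r}K\Big\}\le Ch^{-2}.$$

Chebyshev's inequality proves (iii). ∎

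## D Proofs of results in section 5

*Proof of theorem 2.* We first record two facts. Lemma 1 gives $\|\Gamma\|\le C$. For a unit vector $u$,

$$u^T\Lambda(c)=b^Tc\quad\text{with }|b|\le C. \tag{20}$$

Indeed, put $v=\Gamma^{-1}u$ and $(a_0',\dots,a_p')=(1,-a_1,\dots,-a_p)$. Then $b_k=\sum_{|i-j|=k}v_ia_j'$, and Young's inequality gives $|b|\le2M(1+M)$.

Thus $u^T\psi_t=\sum_jb_jZ_t(j)$, and lemma 1 gives $\|\Omega_n\|\le C$. We may now assume $\Delta_n\le1$, since the other claims of (i) and (ii) are otherwise trivial.

Put $\rho=(p/g)^\kappa$. For large $n$,

$$2p\le g\le\ell,\qquad \ell\ge\frac n{2p^4h^{25}},\qquad Kh\ell=n\{1-O(1/h)\},$$

$$\max(n^{-\kappa},g^{-\alpha})\le\rho\le C(p^5h^{26}/n)^\kappa.$$

In particular $p\rho\le C/h$.

**Step 1: independent bounded blocks.** Define

$$T_{ij}=\ell^{-1/2}\sum_{t\in I_i}Z_t(j),\qquad T'_{ij}=\ell^{-1/2}\sum_{t\in I_i}Z_{t,g}(j),$$

$$T^\circ_{ij}=T'_{ij}1_{|T'_{ij}|\le h}-E\big(T'_{ij}1_{|T'_{ij}|\le h}\big).$$

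The vectors $T'_i$ depend on disjoint sets of the $e_t$, so they are independent. By lemma 2, $\|T_{ij}-T'_{ij}\|_q\le C\rho$. Both $|T_{ij}|$ and $|T'_{ij}|$ exceed $x\ge2$ with probability at most $C\rho x^{-q}+Ce^{-cx^2}$. Integrate this bound, using $q>2$ and $e^{-ch^2}\le Cn^{-\kappa}$. We obtain

$$P(|T_{ij}|>2h)\le C\rho,\qquad E|T_{ij}-T^\circ_{ij}|\le C\rho,\qquad E(T'_{ij}-T^\circ_{ij})^2\le C\rho. \tag{21}$$

Now $c_i=\bar\gamma+T_i/\sqrt\ell$. Its counterparts $c_i^\circ=\bar\gamma+T_i^\circ/\sqrt\ell$ are independent, have mean $\bar\gamma$, and lie in

$$\mathcal K=\{c:\ |c-\bar\gamma|_\infty\le2h/\sqrt\ell\}.$$

**Step 2: the iteration.** Suppose that all inputs to (7) lie in $\mathcal K$. Since $\|\Gamma(c)\|\le2|c|_1$, the matrix $\Gamma(c_1)$ is invertible for large $n$, and $\|H\|\le2M$. Moreover,

$$\|I-H\Gamma(c_i)\|,\ \|I-H\Gamma\|\ \le\ Cph/\sqrt\ell\ \le\ n^{-1/10}.$$

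By (20), $|\Lambda(c_i)|\le Ch\sqrt{p/\ell}$. The iteration can be written as

$$\theta_i-a=\{I-H\Gamma(c_i)\}(\theta_{i-1}-a)+H\Gamma\Lambda(c_i), \tag{22}$$

and the first term vanishes when $i=1$. It follows that

$$|\theta_i-a|\le Ch\sqrt{p/\ell}\quad(i\ge1),\qquad |F-a-\Lambda(c_h)|\le Cp^{3/2}h^2/\ell. \tag{23}$$

Each step is a contraction with factor at most $1/2$. Also $H$, $\Gamma(c_i)$, $\gamma(c_i)$ and $\theta_i$ are bounded, and the first three are Lipschitz in the $\ell^1$ norms of the inputs. Subtracting two recursions gives

$$|F(c_1,\dots,c_h)-F(c_1',\dots,c_h')|\le C\max_i|c_i-c_i'|_1\quad\text{on }\mathcal K^h. \tag{24}$$

If the inputs are independent with mean $\bar\gamma$, then (22) gives $E(\theta_h-a\mid c_1)=(I-H\Gamma)^{h-1}(\theta_1-a)$. Hence

$$|EF-a|\le n^{-(h-1)/10}. \tag{25}$$

**Step 3: coupling.** Compute $\bar a_k^\circ$ from the $c_i^\circ$ as in algorithm 2, and set

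$$\mu=\sqrt{h\ell}\,a,\qquad W_k^\circ=\mu+\sqrt{h\ell}\,(\bar a_k^\circ-E\bar a_k^\circ)+\varepsilon_k/h.$$

These vectors are independent with mean exactly $\mu$. By (23), $|W_k^\circ-\mu|\le Ch^{3/2}\sqrt p\le h^2\sqrt p$.

Given $(e_t)$, the vectors $W_k$ and $W_k^\circ$ are translates of the same uniform noise. A translation by $v$ changes its law by at most $h|v|_1/2\le h\sqrt p\,|v|/2$ in total variation. Use a maximal coupling conditionally on $(e_t)$, which preserves the joint law of each sequence with the data. By (21), (24) and (25),

$$\begin{aligned}P(W\ne W^\circ)&\le P(\text{some }c_i\notin\mathcal K)+Kh\sqrt p\,\big\{Ch^{3/2}p\rho+\sqrt{h\ell}\,n^{-(h-1)/10}\big\}\\&\le CKp^{3/2}h^{5/2}\rho\le C\Delta_n.\end{aligned} \tag{26}$$

**Step 4: the covariance matrix.** Each block is last in exactly one cyclic ordering of its group. Also $\sqrt{h\ell}\,p^{3/2}h^2/\ell\le Cn^{-1/16}h^{15}$. Thus (23) gives, for a unit vector $u$,

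$$K^{-1/2}\sum_ku^T(W_k^\circ-\mu)=(Kh)^{-1/2}\sum_{i,j}b_jT^\circ_{ij}+R_n,\qquad \|R_n\|_2\le C/h.$$

Here we used that the remainders and noises of different groups are independent and centered.

By (20), $|b|_1\le C\sqrt p$. Replacing $T^\circ$ by $T'$ changes the right side by at most $C\sqrt{p\rho}$ in $L^2$, by (21) and independence. Replacing $T'$ by $T$ changes it by at most $C\sqrt p\,g^{-\alpha}$, by (4) applied to $\bigcup I_i$.

The resulting sum is $(Kh\ell)^{-1/2}\sum_{t\in\bigcup I_i}u^T\psi_t$. Its weights differ from those of $n^{-1/2}\sum_{t=p+1}^nu^T\psi_t$ by at most $Ch^{-1/2}$ in Euclidean norm. Lemma 1 therefore yields

$$\Big\|K^{-1/2}\sum_ku^T(W_k^\circ-\mu)-n^{-1/2}\sum_{t=p+1}^nu^T\psi_t\Big\|_2\le Ch^{-1/2}, \tag{27}$$

uniformly in $u$. Consequently $\bar\Sigma=K^{-1}\sum_k\operatorname{Var}W_k^\circ$ satisfies $\|\bar\Sigma-\Omega_n\|\le Ch^{-1/2}$, and $\|\bar\Sigma\|\le C\le h$.

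**Step 5: conclusion.** Theorem 1 applies to $W^\circ$ with $d=p$. Run algorithm 1 on $W$ and $W^\circ$, coupled so that the outputs agree when the inputs do. Both laws in the definition of $\mathcal D$ then change by at most $P(W\ne W^\circ)$.

The distance $\mathcal D$ is invariant under $(T,S)\mapsto(tT,t^2S)$ for a constant $t>0$. Also $n/(\lambda h\ell)=1+O(1/h)$ and $e^{-h^2}\le C\Delta_n$. Theorem 1 and (26) now prove (i) and (ii).

Theorem 1(iii), (26) and (27) give

$$\sqrt n\,u_n^T(\tilde a-a)=n^{-1/2}\sum_{t=p+1}^nu_n^T\psi_t+o_p(1).$$

For the Yule–Walker estimator, lemma 1 gives $|\hat c-\bar\gamma|=O_p(\sqrt{p/n})$. Therefore $\|\Gamma(\hat c)-\Gamma\|=O_p(p/\sqrt n)$, and

$$\hat a-a=\Gamma(\hat c)^{-1}\Gamma\Lambda(\hat c)=\Lambda(\hat c)+O_p(p^{3/2}/n).$$

The products with $t\le p$ contribute $O_p(p^{3/2}/n)$ to $\Lambda(\hat c)$. Since $p^{3/2}/\sqrt n\to0$, the estimator $\hat a$ has the same expansion as $\tilde a$. This proves (iii). ∎

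*Proof of corollary 1.* By remark 1, assumption 3 holds uniformly in $p$. For $p\le n^{1/8}$,

$$\Delta_n\le n^{3/4}h^{27}(n^{-3/8}h^{26})^\kappa.$$

Choose $m$ and $\alpha$ so that $3\kappa/8>A+3/4$. ∎

*Proof of corollary 2.* The coverage in (a) is exactly $1-\eta$ under the Gaussian comparison law, so theorem 2(i) gives the bound. Under the extra conditions, theorem 2(ii) gives $(1-o_p(1))\Omega_n\preceq\tilde\Omega\preceq(1+o_p(1))\Omega_n$. By Anderson's inequality, $z(\Omega)$ is monotone in the positive semidefinite order. Together with $z(t^2\Omega)=tz(\Omega)$, this proves the ratio statement.

For (b), the variable $1_{\mathcal E}\{1_{\text{coverage}}-(1-\eta)\}$ is bounded and has mean zero under the comparison law. Its actual mean is therefore at most $C\Delta_n$ in absolute value. Divide by $P(\mathcal E)$.

For (c), theorem 2(ii) shows that $\Omega^*+h^{-1/4}I-\tilde\Omega\succeq0$ except with probability $C\Delta_n$. When this holds, add to $\tilde a$ conditionally independent centered normal noise with covariance $(\Omega^*+h^{-1/4}I-\tilde\Omega)/n$. Apply theorem 2(i). ∎

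## E Proof of theorem 3

Let $D$ be the supremum in the theorem, and put $T=\sqrt n\,a_1^*/(\Omega_{11}^*)^{1/2}$. For every process in $\mathcal S$, the law of $T$ is within distance $D$ of that of $Z+v$. Here $v=\sqrt n\,a_1/(\Omega_{11}^*)^{1/2}$, and $Z\sim N(0,1)$ is independent of $v$.

All processes below have $1\le\gamma_0\le3$, $|\gamma_1|\le\gamma_0/4$ and $\gamma_j=0$ for $j\ge2$. They satisfy assumption 3 for large enough $M$. Moreover, $a_1=\gamma_1(\Gamma^{-1})_{11}$ has the sign of $\gamma_1$, and $|a_1|\ge|\gamma_1|/3$. The side condition on $\Omega^*_{11}$ therefore implies

$$P(T\le0)\le\tfrac12-c\min(1,\sqrt n\,\gamma_1)+D\qquad\text{if }\gamma_1\ge0, \tag{28}$$

$$P(|T|\le1)\le P(|Z|\le1)-c\min(1,n\gamma_1^2)+D. \tag{29}$$

If $\gamma_1=0$, the law of $T$ is within distance $D$ of $N(0,1)$.

**The moment term.** Let $V_t$ be i.i.d. standard normal. Put $L=L_0n^{1/4}$ and $\pi_n=L^{-m}$, where $L_0$ is a constant. Independently of $(V_t)$, let $J_t$ be i.i.d., equal to each of $\pm L$ with probability $\pi_n/2$ and to 0 otherwise. Then $\|J_t\|_m=1$. With $b=\pi_nL^2$, consider

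$$X_t=V_t+bV_{t-1}\qquad\text{and}\qquad X_t'=V_t+bV_{t-1}+J_t-J_{t-1}.$$

Both belong to $\mathcal S$ for large $n$. The first has $\gamma_1=b$, and the second is white noise. Their samples agree with probability at least $1-(n+1)\pi_n$.

Since $\sqrt n\,b=L_0^2n\pi_n\to0$, (28) gives

$$2D\ge(cL_0^2-2)\,n\pi_n.$$

Choosing $L_0$ large yields $D\ge cn^{1-m/4}$.

**The dependence term.** Put $\epsilon=n^{-\alpha}$ and $w_k=\min\{1,(2-|k|/n)_+\}$. The Laurent polynomial $u(z)=(\epsilon/n)\sum_kw_kz^k$ has absolute coefficient sum $3\epsilon$. For large $n$, the expansion $\log(1+u)=\sum_kl_kz^k$ on the unit circle has $\sum|l_k|\le6\epsilon$. Define

$$\Psi(z)=\exp\Big(l_0/2+\sum_{k\ge1}l_kz^k\Big)=\sum_{k\ge0}\Psi_kz^k.$$

Then $|\Psi|^2=1+u$ on the circle, and $|\Psi_0-1|+\sum_{k\ge1}|\Psi_k|\le C\epsilon$. As $\Psi$ has no zeros in the closed disc, it is the Fejér–Riesz factor of $1+u$. In particular, it is a polynomial of degree below $2n$.

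Let $V_t$ and $V_t'$ be i.i.d. standard normal, and let $\chi_t$ be i.i.d. Bernoulli$(1/2)$, with all three sequences independent. Put $G_t=\sum_k\Psi_kV_{t-k}'$ and $A_t=(1-\chi_{t-1})\chi_t$. Define

$$X_t=(1-A_t)V_t+A_t\operatorname{sgn}(V_{t-1})G_t. \tag{30}$$

This process is strictly stationary and centered. For $j\ge2$, we have $\gamma_j=0$, because $X_t$ contains a symmetric factor, $V_t$ or $\operatorname{sgn}(V_{t-1})$, that is independent of $X_{t-j}$ and of its other factors. Since $A_tA_{t-1}=0$,

$$\gamma_1=\tfrac14\sqrt{2/\pi}\;EG_t=0.$$

So $X_t$ is white noise. With $e_t=(V_t,V_t',\chi_t)$, we have $\delta(k)\le C|\Psi_k|$ for $k\ge2$. The corresponding tail sums are at most $Cn^{-\alpha}$, and vanish beyond $2n$. Hence the process belongs to $\mathcal S$ when $M$ is large enough.

Let $P_b$ denote the law of (30) with $G_t$ replaced by $V_t'+b$. For $|b|\le1$ it belongs to $\mathcal S$, and has $\gamma_1=b\sqrt{2/\pi}/4$.

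The vector $(G_1,\dots,G_n)$ has covariance matrix $I+(\epsilon/n)\mathbf 1\mathbf 1^T$. The law of the observed white noise sample is therefore *exactly* the mixture of the sample laws under $P_b$, with $b\sim N(0,\epsilon/n)$. Averaging (29) over $b$ gives

$$2D\ge cE\big\{\min(1,nb^2)1_{|b|\le1}\big\}-P(|b|>1)\ge c\,\epsilon$$

for large $n$. Thus $D\ge cn^{-\alpha}$. Together with the moment term, this proves the theorem. ∎
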